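\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage[margin=2cm]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lik}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Dn}{\mathbf{D}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\TV}{TV}
\allowdisplaybreaks

\begin{document}

\title{Informed reversible jump algorithms for singular models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Informed reversible jump algorithms are built from Laplace approximations and justified by Bernstein--von Mises theorems. Both tools fail for singular models, which include over-fitted mixtures, reduced-rank regressions and neural networks. We construct an exact and automatic sampler that covers these models. For any $a>0$, with $O(n^a)$ likelihood evaluations per iteration, its transitions converge in total variation, as the sample size $n$ grows, to those of the ideal sampler that knows the model probabilities and draws parameters from their exact posteriors. The exponent of $n$ can thus be made arbitrarily small, whatever the dimension, the number of modes and the type of singularity. The main ingredient is a Metropolis--Hastings step that performs a random walk in coordinates chosen among iterated Jacobian determinants of a few analytic functions, such as the likelihoods of the first observations. We prove that, on a mixture of tempered posteriors, its relaxation time is $n^{o(1)}$. The proof uses a resolution of singularities, but the algorithm never computes one. We also prove that the usual normal proposals lose a power of $n$, with an exponent that can grow linearly with the dimension.
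\end{abstract}

\section{Introduction}

\subsection{Informed reversible jump algorithms}\label{sec_RJ}

Consider a set of models $\K$ and a sample $\Dn$ of size $n$. Model $k$ has prior probability $\pi(k)>0$, parameter $x\in\X_k\subset\R^{d_k}$, prior density $\pi(x\mid k)$ and likelihood $\Lik_k(x)=\exp(-U_k(x))>0$. Its posterior probability is
\[
\pi(k\mid\Dn)\propto\pi(k)\,Z(k),\qquad Z(k):=\int\Lik_k(x)\,\pi(x\mid k)\,\dd x .
\]
Reversible jump (RJ, \citealp{green1995}) algorithms sample from the joint posterior of the model and its parameter. From Model $k$, they draw a candidate $k'$ from a distribution $g(k,\cdot\,)$ on a neighbourhood $\mathbf N(k)$, and then a parameter for it. We assume that $k\in\mathbf N(k)$ and that the neighbourhood relation is symmetric.

\citet{gagnon2021} takes as a benchmark the following \emph{ideal} RJ, whose kernel we denote by $P_{\text{ideal}}$. It uses the informed proposal of \citet{zanella2020},
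\begin{equation}\label{eqn_g}
g(k,k')\propto h\left(\frac{\pi(k')\,Z(k')}{\pi(k)\,Z(k)}\right),\qquad k'\in\mathbf N(k),
\end{equation}
where $h(z)$ is $\sqrt z$, $z/(1+z)$ or $z$. It then draws the parameter from $\pi(\,\cdot\mid k',\Dn)$ and accepts with probability
\begin{equation}\label{eqn_ideal}
1\wedge\frac{\pi(k')\,Z(k')\,g(k',k)}{\pi(k)\,Z(k)\,g(k,k')}.\end{equation}
To obtain an implementable algorithm, that author replaces $Z(k)$ by its Laplace approximation and, following \citet{green2003}, the parameter posterior by a normal distribution. For fixed $\K$ and $d_k$, and chains started in stationarity, the two samplers are shown to have the same weak limit as $n\to\infty$, provided that a Bernstein--von Mises theorem holds in each model.

\subsection{Problems with singular models}

A model is \emph{singular} when its parameter is not locally identifiable or its Fisher information is degenerate at the truth. This is common in model selection. A mixture with too many components, as in \citet{richardson1997}, is singular, and so is a factor model with too many factors or a network with too many units. The posterior then concentrates near an analytic variety, which may be curved, have several branches and carry mass at many scales. The factor $n^{-d_k/2}$ of the Laplace approximation becomes $n^{-\lambda}$, up to logarithms, where $\lambda$ is read from a resolution of singularities \citep{watanabe2009}. Criteria that correct for this take $\lambda$ as an input \citep{drton2017}. Sampling from the prior costs about $n^\lambda$ likelihood evaluations, and $\lambda$ typically grows with the dimension.

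The guarantees that we know of do not cover this situation. \citet{qin2024} proves geometric ergodicity of RJ algorithms, without determining how the rate depends on $n$. \citet{egea2026} obtain a spectral gap tending to 1 for multimodal targets, using a Laplace approximation at each mode. \citet{beskos2018} and \citet{au2023} study targets that concentrate on a smooth manifold. For general smooth log densities, \citet{holzmuller2025} show that few evaluations contain enough information to sample, but the efficient algorithms that they analyse do not attain these rates.

\subsection{Objectives}

Our first objective is to show that the ideal RJ can be approached without any regularity or identifiability, at a cost that grows more slowly than every power of $n$. Theorem~\ref{thm_RJ} states that $O(n^a)$ likelihood evaluations per iteration suffice, for any $a>0$. It applies to any finite family of analytic models that contains the true distribution, under compactness and moment conditions. The same algorithm estimates the marginal likelihoods of singular models with vanishing relative error. The second objective is to achieve this with a generic procedure. The sampler uses only likelihood evaluations, automatic differentiation and linear algebra. It needs neither $\lambda$ nor a maximizer of the likelihood.

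Several ingredients are borrowed. We target a mixture of tempered posteriors, as in umbrella sampling \citep{torrie1977}, and learn its weights one temperature at a time, as in \citet{ge2018}. The model switch is related to those of \citet{karagiannis2013} and to linked importance sampling \citep{neal2005}. Proposals that perturb the values of nonlinear functions and map back to the parameter appear in \citet{bardsley2014}. Iterated Jacobian determinants were used by \citet{kohn1979} for subelliptic estimates and by \citet{gressman2011} for sublevel-set estimates. Choosing a maximal determinant and applying Cramer's rule is a device of \citet{nagel1985}, and trading the degree of polynomial charts against a small power of the precision goes back to \citet{yomdin1987}. Our contribution is a Markov kernel that finds such charts from derivatives at the current point, together with a proof that it mixes globally.

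\subsection{Organization of the paper}

Section~\ref{sec_design} describes the sampler. Section~\ref{sec_asymptotics} states the main results and lower bounds for normal proposals. Section~\ref{sec_application} verifies the assumptions for analytic models, and Section~\ref{sec_discussion} discusses limitations. Appendix~\ref{sec_lemmas} contains the geometric lemmas and Appendix~\ref{sec_proofs} the proofs of the results.

\section{Input design and proposed RJ}\label{sec_design}

In Sections~\ref{sec_parameter} and \ref{sec_model} we work within one model and drop the index $k$. The parameter space $\X\subset\R^d$ is a compact polytope, defined by the non-negativity of finitely many affine \emph{facet functions}. We set $J:=\lceil\log_2n\rceil+1$ and write $\varphi(\,\cdot\,;m,\Sigma)$ for a normal density.

\subsection{Specification of the parameter proposal distributions}\label{sec_parameter}

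The user supplies a finite or infinite list of analytic \emph{features} $f_1,f_2,\ldots$ on $\X$. For independent observations, the default is to let $f_i(x)$ be the likelihood of the $i$-th observation.

For a tuple of functions $\psi=(\psi_1,\ldots,\psi_d)$, let $\Jac\psi:=\det D\psi$. For $r\ge1$, define a finite list $\mathcal C_r$ as follows. Start with the coordinate functions, the facet functions and the first $r$ features (all of them, if fewer are available). Then, $r$ times in succession, add to the list the Jacobians of all $d$-tuples of its members.

The idea is to perform a random walk in coordinates $\psi$ drawn from $\mathcal C_r$. For example, suppose that the posterior is concentrated where $f_1(x)=(x_2-x_1^2)^2+(x_3-x_1^3)^2$ is small. This is a thin tube around a twisted curve, which a straight move soon leaves. The list $\mathcal C_1$ contains $x_1$, $2(x_2-x_1^2)$ and $2(x_3-x_1^3)$, and in these coordinates the tube is straight.

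We avoid inverting $\psi$ by using a Taylor expansion. Fix $r$, $\psi$ and scales $\sigma_1,\ldots,\sigma_d,\eta>0$. Let $\T_x$ be the Taylor polynomial of degree $r$, at $\xi=0$, of
\[
\xi\longmapsto\psi^{-1}(\psi(x)+\sigma\xi),
\]
where $\psi^{-1}$ is the local inverse at $x$ and products of vectors are taken componentwise. Set
\[
q(y\mid x,\xi):=\varphi\big(y;\ \T_x(\xi),\ \eta^2\,D\T_x(\xi)\,D\T_x(\xi)^T\big).
\]
If $D\psi(x)$ or $D\T_x(\xi)$ is singular, we set $q(\,\cdot\mid x,\xi)=0$ and make no proposal. Algorithm~\ref{algo_MH} gives one transition of the resulting kernel $P_\mu$, for a target density $\mu$ on $\X$ known up to a constant. Proposals outside $\X$ are rejected.

\begin{algorithm}[ht]
\caption{Random walk in Jacobian coordinates}\label{algo_MH}
\begin{enumerate}\itemsep0mm
\item[1.] With probability $1/2$, stay at $x$. Otherwise go to Step 2.(a) or 2.(b), with equal probabilities.
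\item[2.(a)] Draw $i$ uniformly in $\{0,\ldots,J\}$ and $y\sim\varphi(\,\cdot\,;x,4^{-i}I)$. Move to $y$ with probability $1\wedge\mu(y)/\mu(x)$.
\item[2.(b)] Draw $r$ from a fixed distribution that charges every positive integer. Draw, independently and uniformly, $\psi$ in $\mathcal C_r^d$, each of $\sigma_1,\ldots,\sigma_d,\eta$ in $\{2^{-i}:0\le i\le rJ\}$, and $\xi$ in $[-1,1]^d$. Draw $y\sim q(\,\cdot\mid x,\xi)$ and move to $y$ with probability
\[
1\wedge\frac{\mu(y)\,q(x\mid y,-\xi)}{\mu(x)\,q(y\mid x,\xi)}.
\]
\end{enumerate}
\end{algorithm}

A transition requires at most one new evaluation of $\mu$. Given $r$, the number of other arithmetic operations does not depend on $n$, and its mean is finite if the distribution of $r$ has a light enough tail.

\subsection{Specification of the model proposal distributions}\label{sec_model}

Let $\beta_0=0$ and $\beta_j=2^{j-J}$ for $1\le j\le J$. Write $\pi_0$ for the prior density and set
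\[
Z_j:=\int\Lik^{\beta_j}\pi_0,\qquad\pi_j:=\Lik^{\beta_j}\pi_0/Z_j .
\]
Thus $\pi_J$ is the posterior and $Z_J=Z(k)$. Given positive weights $w_0=1,w_1,\ldots,w_j$, define
\[
W_j:=\sum_{i=0}^jw_i\Lik^{\beta_i},\qquad\mu_j\propto W_j\,\pi_0 .
\]
We call the weights \emph{balanced} if $1/2\le w_iZ_i\le2$ for all $i\le j$.

The weights come from pilot runs of length $N$. For $j=0,\ldots,J-1$, run $P_{\mu_j}$ from a prior draw, obtaining $x^{(1)},\ldots,x^{(N)}$, and set
\begin{equation}\label{eqn_pilot}
\frac1{w_{j+1}}:=\frac{\sum_l\Lik(x^{(l)})^{\beta_{j+1}}/W_j(x^{(l)})}{\sum_l1/W_j(x^{(l)})}.
\end{equation}
We estimate $Z(k)$ by $\widehat Z(k):=1/w_J$, and we let $\widehat g$ be \eqref{eqn_g} with $\widehat Z$ in place of $Z$. The pilot runs are performed once per model.

\subsection{Resulting RJ}

A \emph{path through} $x$ is a sequence $\mathbf x=(x^{(1)},\ldots,x^{(N)})$ generated as follows. Place $x$ at a uniformly chosen position, and fill the other positions by running $P_{\mu_J}$ from $x$, independently to the left and to the right. Associate with the path the estimate
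\[
\widetilde Z(\mathbf x):=\frac{\sum_l\Lik(x^{(l)})/W_J(x^{(l)})}{\sum_l1/W_J(x^{(l)})}.
\]
Algorithm~\ref{algo_RJ} is the proposed RJ, and $P_n$ denotes its kernel.

\begin{algorithm}[ht]
\caption{Proposed RJ, from the state $(k,x)$}\label{algo_RJ}
\begin{enumerate}\itemsep0mm
\item Draw $k'\sim\widehat g(k,\cdot\,)$.
\item In Model $k$, generate a path $\mathbf x$ through $x$. In Model $k'$, generate a path $\mathbf y$ through a draw from the prior.
\item Select a point $y$ of $\mathbf y$ with probability proportional to $\Lik(y)/W_J(y)$, computed in Model $k'$.
\item Move to $(k',y)$ with probability
\[
1\wedge\frac{\pi(k')\,\widetilde Z(\mathbf y)\,\widehat g(k',k)}{\pi(k)\,\widetilde Z(\mathbf x)\,\widehat g(k,k')}.
\]
\end{enumerate}
\end{algorithm}

The validity of the sampler does not depend on the quality of the pilot runs.

\begin{Proposition}\label{prop_valid}
The kernel $P_\mu$ is reversible with respect to $\mu$. For any $N\ge1$ and any positive weights, $P_n$ is reversible with respect to the joint posterior.
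\end{Proposition}

\section{Asymptotic results and analysis}\label{sec_asymptotics}

\subsection{Asymptotic results}

We work in the regime of \citet{gagnon2021}, where only the sample size grows.

\begin{Assumption}\label{ass1}
The set $\K$ is finite. The parameter spaces, priors, neighbourhoods and features do not depend on $n$. Each $\X_k$ is a compact convex polytope with non-empty interior, on which the prior density is bounded away from $0$ and $\infty$. Each feature is real-analytic on a neighbourhood of $\X_k$.
\end{Assumption}

The second assumption replaces the Bernstein--von Mises theorem. It asks that the features describe the log likelihood up to constant factors, in the models that fit well.

\begin{Assumption}\label{ass2}
There are a non-empty set $\K^*\subset\K$ and a constant $M\ge1$ with the following properties.
\begin{enumerate}\itemsep0mm
\item[(i)] For each $k\in\K^*$, there is a function $F=\sum_{i=1}^m|f_i-f_i^*|^{p_i}$, with $m$, $f_i^*\in\R$ and $p_i\ge1$ independent of $n$, that vanishes somewhere but not everywhere on $\X_k$ and satisfies
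\begin{equation}\label{eqn_sandwich}
M^{-1}nF(x)-M\le U_k(x)-\inf U_k\le MnF(x)+M,\qquad x\in\X_k .
\end{equation}
\item[(ii)] For $k\in\K^*$ and $k'\notin\K^*$, $\inf U_{k'}\ge\inf U_k+(\log n)^2$.
\end{enumerate}
\end{Assumption}

The algorithm uses none of $\K^*$, $M$, $m$, $f_i^*$ and $p_i$. A regular model with a unique best parameter $x^*$, well specified or not, corresponds to $F(x)=\|x-x^*\|^2$. In general, no condition is placed on the geometry of the zero set of $F$.

In the two theorems, ``$n$ large'' means $n\ge n_0$, where $n_0$ depends only on $\epsilon$ or $a$, on $M$, on the distribution of $r$ and on the objects that the assumptions hold fixed. The conclusions therefore hold with probability tending to 1 when $M$ is only bounded in probability. The first theorem concerns Algorithm~\ref{algo_MH}.

\begin{Theorem}[Subpolynomial mixing]\label{thm_gap}
Suppose that Assumptions~\ref{ass1} and \ref{ass2} hold, and let $k\in\K^*$ and $\epsilon>0$. For $n$ large, all $j\le J$ and all balanced weights, the spectral gap of $P_{\mu_j}$ is at least $n^{-\epsilon}$, and
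\[
\sup_{x\in\X_k}\TV\big(P_{\mu_j}^{\,l}(x,\cdot\,),\mu_j\big)\le2^{-\lfloor l/\lceil n^\epsilon\rceil\rfloor}\qquad\text{for all }l\ge0 .
\]
\end{Theorem}

Two facts lie behind this result. First, a resolution of singularities cuts $\X$ into curved cells, and from any cell one can travel to a cell of macroscopic size without passing through cells of much smaller $\mu_j$-mass. This is a form of the persistence property of \citet{woodard2009}, which analyticity makes automatic. Second, the coordinates in $\mathcal C_r$ can follow these cells. Whenever a coordinate system is inadequate at a point, further Jacobians provide one that is finer in volume by a factor $n^\epsilon$. Since the relevant cells have volume at least of order $n^{-d-1}$, this can happen only a bounded number of times.

\begin{Theorem}[Convergence to the ideal RJ]\label{thm_RJ}
Suppose that Assumptions~\ref{ass1} and \ref{ass2} hold. Let $a>0$ and $N=\lceil n^a\rceil$. For $n$ large, with probability at least $1-n^{-a/5}$ over the pilot runs,
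\[
\max_{k\in\K^*}\left|\frac{\widehat Z(k)}{Z(k)}-1\right|\le n^{-a/5}
\quad\text{and}\quad
\max_{k\in\K^*}\ \sup_{x\in\X_k}\TV\big(P_n((k,x),\cdot\,),P_{\textup{ideal}}((k,x),\cdot\,)\big)\le n^{-a/5}.
\]
If $\K^*=\K$, then on the same event the spectral gaps of $P_n$ and $P_{\textup{ideal}}$ differ by at most $2n^{-a/5}$.
\end{Theorem}

The pilot runs use $O(n^a\log n)$ likelihood evaluations and an iteration uses $O(n^a)$. No stationary start is needed. With $h(z)=z$ and $\mathbf N(k)=\K$, the ideal RJ produces independent posterior draws. A single iteration from the model with the largest $\widehat Z(k)$ then gives a draw within $n^{-a/5}$ of the joint posterior. If one likelihood evaluation costs $O(n)$ operations, the total cost is $O(n^{1+a}\log n)$, which is close to that of reading the data.

\subsection{Analysis of samplers with normal proposals}

The next result shows that curved proposals are needed. Part (a) concerns the algorithm of \citet{gagnon2021}, even with the best possible means and covariances. Part (b) shows that tempering combined with position-dependent covariances is not enough either. In both parts the priors are uniform, the observations are independent standard normal vectors, and the models are normal with identity covariance.

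\begin{Proposition}\label{prop_lower}
The following hold with probability tending to 1, for a constant $C$ that depends only on the dimension.
\begin{enumerate}\itemsep0mm
\item[(a)] Let $d$ be a multiple of 4. Let Model 1 have mean $x\in[-1,1]^{d/2}$, and let Model 2 have mean $(v_i-u_i^2)_{i\le d/2}$, with $u\in[-1,1]^{d/2}$ and $v\in[-2,2]^{d/2}$. In stationarity, the ideal RJ with $\mathbf N(k)=\K$ switches models with probability bounded away from 0. Any RJ whose proposal for $(u,v)$ is a normal distribution that does not depend on the current state does so with probability at most $n^{-d/32}(\log n)^C$.
\item[(b)] Consider the model with mean $(v-u^2,u^8)$, where $(u,v)\in[-1,1]\times[-2,2]$, and balanced weights. Any Metropolis--Hastings kernel for $\mu_J$ with proposals $\varphi(\,\cdot\,;x,\Sigma(x))$ has spectral gap at most $n^{-1/32}(\log n)^C$.
\end{enumerate}
\end{Proposition}

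\section{Application: analytic models with independent observations}\label{sec_application}

Let $Y_1,Y_2,\ldots$ be independent with density $p^*>0$, and let Model $k$ consist of densities $p_k(\,\cdot\mid x)>0$ that are not all equal. Suppose that each $p_k(y\mid\cdot\,)$ extends holomorphically to a bounded connected open set $\Omega_k\subset\mathbb C^{d_k}$ that contains $\X_k$ and does not depend on $y$. Define
\[
H_k(y):=\sup_{x\in\Omega_k}\frac{|p_k(y\mid x)|}{p^*(y)}+\sup_{x\in\X_k}\frac{p^*(y)}{p_k(y\mid x)} .
\]

\begin{Proposition}\label{prop_iid}
Take the features $f_i=p_k(Y_i\mid\cdot\,)$, with $\K$, the parameter spaces and the priors as in Assumption~\ref{ass1}. Suppose that $\mathbb E\,H_k(Y_1)^3<\infty$ for all $k$, and that the set $\K^*$ of models containing $p^*$ is not empty. Then Assumption~\ref{ass2} holds with probability tending to 1, with $p_i=2$, with $m$ almost surely finite and with $M$ bounded in probability.
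\end{Proposition}

Theorems~\ref{thm_gap} and \ref{thm_RJ} thus apply to the choice of the number of components in a normal location mixture, with bounded means and uniformly distributed weights. They also apply to the choice of the rank of a regression, or of the architecture of a $\tanh$ network, with bounded covariates and parameters and normal errors of known variance. In all these cases $H_k(y)\le C\exp(C\|y\|)$. The singularities need not be identified in any of them.

\section{Discussion}\label{sec_discussion}

We have shown that asymptotic normality is not needed for an informed RJ to approach its ideal counterpart. Analyticity is enough, and the price is a factor $n^{o(1)}$.

The results concern the exponent of $n$ only. The threshold $n_0$ comes from a resolution of singularities, is not explicit, and may be very large, as may the values of $r$ used in the proof. We have not tested the algorithm numerically, and a practical version should probably choose $\psi$ and $\sigma$ in an informed way instead of uniformly. We do not know whether $n^{o(1)}$ can be replaced by a power of $\log n$ for this kernel. Finally, Assumption~\ref{ass2} can fail when the truth changes with $n$, or when the best model is both singular and misspecified. Regions that are negligible at intermediate temperatures may then dominate the posterior, and a different family of intermediate distributions seems to be required.

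\appendix

\section{Geometry of the tempered posteriors}\label{sec_lemmas}

We fix a model in $\K^*$ and take $n$ large. The letters $c$ and $C$ denote positive constants, with the same dependence as $n_0$. We write $u\asymp v$ if $cv\le u\le Cv$. We write $u\lesssim v$ if $u\le(\log n)^Cv$, and $u\approx v$ if $u\lesssim v\lesssim u$.

Let $\G_0$ consist of the coordinate functions, the facet functions and the $f_i-f_i^*$, $i\le m$. Let
\[
\G_{j+1}:=\G_j\cup\{\Jac\psi:\psi\in\G_j^d\}.
\]
Functions that vanish identically are discarded. Up to additive constants, $\G_j\subset\mathcal C_r$ for $r\ge\max(j,m)$. Adding constants to $\psi$ does not change $\T_x$, so Algorithm~\ref{algo_MH} can use any tuple from $\G_j$.

\subsection{Global structure}

We use the following form of Hironaka's theorem \citep{hironaka1964,bierstone1997}; see also \citet[Chapter~2]{watanabe2009}. Given finitely many non-zero analytic functions near $\X$, there is a proper analytic map from a $d$-dimensional manifold onto a neighbourhood of $\X$ with two properties. It is a diffeomorphism away from the zeros of the functions. In suitable coordinates centred at any given point of the manifold, its Jacobian and the pull-backs of the functions are monomials times non-vanishing analytic functions.

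\begin{Lemma}\label{lem_resolution}
For each $j$, there are finitely many injective smooth maps $\chi:[0,\infty)^d\to\X$, called charts, whose images cover $\X$ up to a null set and which have the following properties.
\begin{enumerate}\itemsep0mm
\item[(i)] $|\det D\chi(t)|\asymp\ee^{-\nu\cdot t}$ for a vector $\nu$ with entries at least 1.
\item[(ii)] For $f\in\G_j$, the function $\log|f\circ\chi|$ is Lipschitz, and $|f(\chi(t))|\asymp\ee^{-\nu_f\cdot t}$ for a vector $\nu_f$ with non-negative entries.
\end{enumerate}
Moreover, there is $\theta_j>0$ such that $\vol\{x\in\X:|f(x)|\le\tau\}\le C\tau^{\theta_j}$ for all $f\in\G_j$ and $\tau>0$.
\end{Lemma}

\begin{proof}
Apply the theorem to $\G_j$, and cover the compact preimage of $\X$ by finitely many closed coordinate cubes. Split each cube into orthants and rescale these to $(0,1]^d$. The facet functions have constant sign on each orthant, and we keep the orthants that are mapped into $\X$. Writing the coordinates as $\ee^{-t_1},\ldots,\ee^{-t_d}$ gives (i) and (ii). Finally, $|f(\chi(t))|\le\tau$ implies $\nu\cdot t\ge c\log(1/\tau)-C$, and integrating (i) over this region gives the last claim.
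\end{proof}

In each chart, $F(\chi(t))\asymp\ee^{-\kappa(t)}$, where $\kappa$ is a minimum of non-negative linear forms. Define $\lambda$ by
\begin{equation}\label{eqn_lambda}
\frac1\lambda:=\max_\chi\ \max_{t\ne0}\frac{\kappa(t)}{\nu\cdot t}.
\end{equation}
The maximum is attained by homogeneity. It is positive because $F$ has a zero.

\begin{Lemma}\label{lem_umbrella}
Let $b_j:=1+n\beta_j$. For balanced weights, uniformly in $j$ and on $\X$,
\[
Z_j\approx b_j^{-\lambda}\,\ee^{-\beta_j\inf U},\qquad\mu_j\approx(F+1/b_j)^{-\lambda},\qquad\pi_i\lesssim\mu_j\quad\text{for }i\le\min(j+1,J).
\]
\end{Lemma}

\begin{proof}
We first show that $\int_\X\ee^{-sF}\approx s^{-\lambda}$ for $c\le s\le Cn$. We may assume $s>1$. Take a maximizer in \eqref{eqn_lambda}, scaled so that $\kappa(t)=\log s$. The image of $t+[0,1]^d$ has volume at least $cs^{-\lambda}$, and $F\le C/s$ on it. This gives the lower bound. For the upper bound, $\kappa(t)\le\nu\cdot t/\lambda$ shows that each chart contributes at most
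\[
C\int_0^\infty\exp(-cs\,\ee^{-u/\lambda}-u)\,u^{d-1}\,\dd u\lesssim s^{-\lambda},
\]
because the exponential is at most $\min(Cs^{-\lambda},\ee^{-u})$.

By \eqref{eqn_sandwich} and the boundedness of $F$, this gives the estimate of $Z_j$, and then
\[
b_i^\lambda\,\ee^{-Mb_iF}\lesssim\pi_i\lesssim b_i^\lambda\,\ee^{-b_iF/M}\lesssim(F+1/b_i)^{-\lambda}.
\]
Balanced weights give $\mu_j\approx\max_{i\le j}\pi_i$. Since $b_0=1$ and $b_i\le b_{i+1}\le2b_i$, for each $x$ there is an $i\le j$ with $1/b_i\asymp F(x)+1/b_j$. The remaining claims follow.
\end{proof}

\subsection{Local structure}

Fix $0<\epsilon\le1/4$ and set
\[
R:=n^\epsilon,\qquad A:=d+1,\qquad L:=\lceil(A+1)/\epsilon\rceil .
\]
Starting from $j_0=0$, define recursively, for $0\le l<L$,
\[
B_l:=1+A/\theta_{j_l+1},\qquad s_l:=\lceil3B_l/\epsilon\rceil,\qquad j_{l+1}:=j_l+s_l .
\]
These numbers do not depend on $n$. From now on we use the charts of Lemma~\ref{lem_resolution} for $\G_{j_L}$. A point $t$ of a chart is \emph{relevant} if $\nu\cdot t\le A\log n$. The functions of $\G_{j_L}$ extend holomorphically to a fixed complex neighbourhood $\Omega$ of $\X$, on which they and their first two derivatives are bounded.

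The next lemma is the main step. At every relevant point, it finds coordinates that can be inverted on a box of relative size $R^{-2}$.

\begin{Lemma}\label{lem_chart}
Let $t$ be relevant and $x=\chi(t)$. There are $l<L$, a tuple $\psi\in\G_{j_l}^d$ and a holomorphic map $\Psi$ from $\{z\in\mathbb C^d:\|z\|_\infty<R^{-2}\}$ into $\Omega$, real for real $z$, such that $\Psi(0)=x$ and
\[
\psi_i(\Psi(z))=\psi_i(x)(1+z_i),\qquad i=1,\ldots,d .
\]
Moreover, every $f\in\G_{j_l+1}$ satisfies $|f(x)|\ge n^{-B_l}$ and $|f(\Psi(z))-f(x)|\le|f(x)|/2$.
\end{Lemma}

\begin{proof}
\emph{Step 1: lower bounds.} Let $l<L$ and $f\in\G_{j_l+1}$. The image of $t+[0,1]^d$ has volume at least $cn^{-A}$, and $|f|\le C|f(x)|$ on it. The last claim of Lemma~\ref{lem_resolution} gives $|f(x)|\ge cn^{-A/\theta_{j_l+1}}\ge n^{-B_l}$.

\emph{Step 2: choice of coordinates.} No function of $\G_{j_L}$ vanishes at $x$, so we can define
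\[
\Delta_j:=\max_{\psi\in\G_j^d}\frac{|\Jac\psi(x)|}{\prod_i|\psi_i(x)|},\qquad j\le j_L .
\]
This sequence is non-decreasing, and the coordinate functions show that $\Delta_0\ge c$. The ratio being maximized, multiplied by $|\det D\chi(t)|$, is the absolute Jacobian at $t$ of the Lipschitz map $(\log|\psi_i\circ\chi|)_{i\le d}$. Hence $\Delta_{j_L}\le Cn^A$. Since $R^L\ge n^{A+1}$, some $l<L$ satisfies $\Delta_{j_{l+1}}\le R\Delta_{j_l}$. Write $j=j_l$, $s=s_l$ and $B=B_l$, and let $\psi$ attain $\Delta_j$.

\emph{Step 3: derivatives at $x$.} Near $x$, the tuple $\psi$ is a coordinate system. Let $\partial_i$ denote differentiation with respect to $\psi_i$, and let $\psi[i,f]$ be $\psi$ with $\psi_i$ replaced by $f$. Cramer's rule gives $\partial_if=\Jac\psi[i,f]/\Jac\psi$. For $f\in\G_{j+s}$, it follows that
\begin{equation}\label{eqn_cramer}
\left|\frac{\Jac\psi[i,f]}{f\,\Jac\psi}(x)\right|\le\frac{\Delta_{j+s}}{\Delta_j\,|\psi_i(x)|}\le\frac R{|\psi_i(x)|}.
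\end{equation}
Let $\Pi$ be a product of integer powers of members of $\G_{j'}$, where $j+1\le j'\le j+s$. Then $\partial_i\Pi$ is an integer combination of the terms $\Pi\,\Jac\psi[i,f]/(f\Jac\psi)$, where $f$ runs over the factors of $\Pi$. Each non-zero term is a product of integer powers of members of $\G_{j'+1}$. By \eqref{eqn_cramer}, its absolute value at $x$ is at most $R|\Pi(x)|/|\psi_i(x)|$. Induction on the order of the multi-index $\alpha$ therefore gives
\begin{equation}\label{eqn_derivatives}
|\psi(x)^\alpha\,\partial^\alpha f(x)|\le CR^{|\alpha|}|f(x)|,\qquad f\in\G_{j+1},\quad|\alpha|\le s .
\end{equation}

\emph{Step 4: an approximate inverse.} Let $S$ be the Taylor polynomial of degree $s$ at 0 of the germ $z\mapsto\psi^{-1}(\psi(x)(1+z))$. Applying \eqref{eqn_derivatives} to the coordinate functions shows that its coefficient of $z^\alpha$ is $O(R^{|\alpha|})$. For a small enough $c$, the polydisc $\|z\|_\infty\le c/R$ is thus mapped by $S$ into a fixed compact subset of $\Omega$.

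For $f\in\G_{j+1}$, the function $f\circ S$ is holomorphic and bounded by $C$ on this polydisc. Its Taylor coefficients of order at most $s$ are $\psi(x)^\alpha\partial^\alpha f(x)/\alpha!$. By Cauchy's estimates, the terms of higher order add up to $O(R^{-s})=O(n^{-3B})$ when $\|z\|_\infty<R^{-2}$. For such $z$, \eqref{eqn_derivatives} yields
\begin{equation}\label{eqn_approx}
f(S(z))=f(x)\big(1+O(1/R)\big)+O(n^{-3B}),\qquad\psi(S(z))=\psi(x)(1+z)+O(n^{-3B}).
\end{equation}

\emph{Step 5: the exact inverse.} Taking $f=\Jac\psi$ in \eqref{eqn_approx} and using Step 1, we obtain $\|D\psi(S(z))^{-1}\|\le Cn^B$. Consider the map
\[
y\longmapsto y-D\psi(S(z))^{-1}\big(\psi(y)-\psi(x)(1+z)\big)
\]
on the complex ball of radius $cn^{-B}$ around $S(z)$. For small $c$, its derivative has norm at most $1/2$. It moves the centre by $O(n^{-2B})$, so it maps the ball into itself. Its iterates from $S(z)$ are holomorphic in $z$ and real for real $z$. They converge uniformly to a fixed point $\Psi(z)=S(z)+O(n^{-2B})$, with $\Psi(0)=x$. Finally, \eqref{eqn_approx} and Step 1 give $f(\Psi(z))=f(x)(1+o(1))$, uniformly.
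\end{proof}

Let $\mu$ be any of the $\mu_j$, with balanced weights. The Dirichlet form of $P_\mu$ is
\[
\En(G):=\frac12\iint(G(x)-G(y))^2\,\mu(\dd x)\,P_\mu(x,\dd y).
\]
We write $G_V$ for the $\mu$-average of $G$ over a set $V$, and we set $\delta:=R^{-4}$.

\begin{Lemma}\label{lem_local}
Let $t$ be relevant. There is a set $V\subset\X$ that contains $\chi(t')$ whenever $\|t'-t\|_\infty\le2\delta$, and such that
\[
\int_V(G-G_V)^2\,\dd\mu\lesssim\En(G)\qquad\text{for all }G\in L^2(\mu).
\]
\end{Lemma}

\begin{proof}
Take $x$, $\psi$ and $\Psi$ from Lemma~\ref{lem_chart}, and let $B:=\max_lB_l$. Let $\sigma_i$ be the largest power of 2 not exceeding $R^{-3}|\psi_i(x)|$, so that $\sigma_i\ge n^{-B-1}$. Let $\eta$ be the largest power of 2 not exceeding $n^{-B-2}$. Fix an integer $r\ge\max(j_L,m,(2B+4)/\epsilon)$. Algorithm~\ref{algo_MH} selects $(r,\psi,\sigma,\eta)$ with probability at least $cJ^{-d-1}$.

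Set $\Phi(u):=\Psi(\sigma u/\psi(x))$. This map is holomorphic and bounded for $\|u\|_\infty<R$, and $\psi(\Phi(u))=\psi(x)+\sigma u$. Consequently,
\begin{equation}\label{eqn_Phi}
|\det D\Phi(u)|\asymp\omega:=\frac{\prod_i\sigma_i}{|\Jac\psi(x)|},\qquad\|D\Phi(u)^{-1}\|\le Cn^{B+1}.
\end{equation}
Let $V:=\Phi([-1/4,1/4]^d)$. Since $\Phi$ is injective, $\vol(V)\asymp\omega$. By Lemma~\ref{lem_chart}, the facet functions are positive on $V$, so $V\subset\X$. Likewise $F\asymp F(x)$ on $V$, so $\mu\approx\mu(x)$ there by Lemma~\ref{lem_umbrella}.

If $\|t'-t\|_\infty\le2\delta$, then Lemma~\ref{lem_resolution}(ii) gives
\[
|\psi_i(\chi(t'))-\psi_i(x)|\le C\delta|\psi_i(x)|\le\sigma_i/4 .
\]
The points $\chi(t')$ and $\Phi\big((\psi(\chi(t'))-\psi(x))/\sigma\big)$ have the same image under $\psi$. The set of $t'$ at which they coincide contains $t$ and is closed. It is also open, because $\psi$ is locally injective at each point of $V$. By connectedness, they always coincide, and $\chi(t')\in V$.

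Now take $y=\Phi(u)$ and $y'=\Phi(u')$ in $V$, and let $\|\xi-(u'-u)\|_\infty\le\eta$. The polynomial $\T_y$ is the Taylor polynomial of $\Phi(u+\cdot\,)$. Since $R^{-r}=O(\eta^2)$, Cauchy's estimates give
\[
\T_y(\xi)=\Phi(u+\xi)+O(\eta^2),\qquad D\T_y(\xi)=D\Phi(u+\xi)+O(\eta^2).
\]
We also have $y'=\Phi(u+\xi)+D\Phi(u+\xi)(u'-u-\xi)+O(\eta^2)$. Because $n^{B+1}\eta\le1/n$, it follows from \eqref{eqn_Phi} that
\[
|\det D\T_y(\xi)|\asymp\omega,\qquad D\T_y(\xi)^{-1}\big(y'-\T_y(\xi)\big)=O(\eta).
\]
Thus $q(y'\mid y,\xi)\ge c\eta^{-d}/\omega$. The same bound holds for $q(y\mid y',-\xi)$, by symmetry. These values of $\xi$ form a subset of $[-1,1]^d$ of probability $\eta^d$. Therefore, on $V\times V$,
\[
\mu(\dd y)\,P_\mu(y,\dd y')\gtrsim\frac{\mu(y)\wedge\mu(y')}{\omega}\,\dd y\,\dd y'\approx\frac{\mu(\dd y)\,\mu(\dd y')}{\mu(V)} .
\]
Integrating $(G(y)-G(y'))^2$ proves the lemma.
\end{proof}

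\section{Proofs}\label{sec_proofs}

The results are proved in the order in which they were stated, with the notation of Appendix~\ref{sec_lemmas}.

\begin{proof}[Proof of Proposition~\ref{prop_valid}]
Step 2.(a) of Algorithm~\ref{algo_MH} is a Metropolis step. In Step 2.(b), given $(r,\psi,\sigma,\eta)$, the stationary density of an accepted move from $x$ to $y$ is the average over $\xi$ of
\[
\mu(x)\,q(y\mid x,\xi)\wedge\mu(y)\,q(x\mid y,-\xi).
\]
This average is symmetric in $(x,y)$, because $\xi$ and $-\xi$ have the same distribution.

For Algorithm~\ref{algo_RJ}, let $\mathbb Q_k$ be the law of $N$ consecutive states of the stationary chain $P_{\mu_J}$ in Model $k$. Let $C_k:=\int W_J\pi_0$ and $\rho_k:=\Lik/W_J$. By reversibility, if $x$ is drawn from a measure $G\mu_J$, then its position $i$ and the path through it have joint law $N^{-1}G(x^{(i)})\,\mathbb Q_k(\dd\mathbf x)$. We use this with $\Lik\pi_0=C_k\rho_k\mu_J$ in Model $k$, and with $\pi_0=C_{k'}\mu_J/W_J$ in Model $k'$, where we sum over the position of the prior draw.

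Let $i'$ be the position selected in Step 3. In stationarity, the law of $(k,\mathbf x,i,k',\mathbf y,i')$ is then proportional to
\[
\frac{\pi(k)\,\widehat g(k,k')}{\widetilde Z(\mathbf y)}\times C_kC_{k'}\,\rho_k(x^{(i)})\,\rho_{k'}(y^{(i')})\,\mathbb Q_k(\dd\mathbf x)\,\mathbb Q_{k'}(\dd\mathbf y).
\]
The second factor is unchanged when $(k,\mathbf x,i)$ and $(k',\mathbf y,i')$ are exchanged. Step 4 is therefore the Metropolis--Hastings rule for this exchange, and detailed balance follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_gap}]
Write $\mu=\mu_j$ and $b=b_j\le n+1$, and let $G\in L^2(\mu)$. Divide the domain of each chart into cubes of side $\delta$. A \emph{cell} is the image of a cube whose lowest corner is relevant. The number of cells is $\lesssim\delta^{-d}$. The \emph{root} of a chart is the cell whose corner is 0.

\emph{Step 1: adjacent cells.} Let $E$ and $E'$ be cells of one chart whose cubes touch. Both lie in one set $V$ given by Lemma~\ref{lem_local}. By Jensen's inequality, $\mu(E)(G_E-G_V)^2\lesssim\En(G)$, and similarly for $E'$. Hence
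\begin{equation}\label{eqn_adjacent}
\int_E(G-G_E)^2\,\dd\mu\lesssim\En(G),\qquad\big(\mu(E)\wedge\mu(E')\big)(G_E-G_{E'})^2\lesssim\En(G).
\end{equation}

\emph{Step 2: paths to the root.} By Lemmas~\ref{lem_resolution} and \ref{lem_umbrella}, a cell whose cube contains $t$ has mass
\[
\mu(E)\approx\delta^d\exp\big(-\nu\cdot t+\lambda\min(\kappa(t),\log b)\big).
\]
Since $\lambda\kappa(t)\le\nu\cdot t$ and $\kappa$ is homogeneous, the exponent is non-increasing along each ray from the origin. The segment from the corner of $E$ to 0 thus gives a chain of $\lesssim\delta^{-1}$ adjacent cells, each of mass $\gtrsim\mu(E)$, ending at the root $E_0$. By \eqref{eqn_adjacent} and the triangle inequality,
\[
\int_E(G-G_{E_0})^2\,\dd\mu\lesssim\delta^{-2}\En(G).
\]

\emph{Step 3: linking the roots.} Each root has volume $\asymp\delta^d$, and $\mu\approx1$ on it. Step 2.(a) of the algorithm with $i=0$ therefore gives $(G_{E_0}-G_{E_0'})^2\lesssim\delta^{-2d}\En(G)$ for any two roots. Let $\bar G$ be the average of $G$ over one fixed root, and let $\X'$ be the union of all cells. The masses of the cells add up to at most the number of charts. Summing over the cells, we obtain
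\begin{equation}\label{eqn_bulk}
\int_{\X'}(G-\bar G)^2\,\dd\mu\lesssim(\delta^{-d-2}+\delta^{-2d})\,\En(G)\lesssim\delta^{-3d}\En(G).
\end{equation}

\emph{Step 4: the remaining points.} By Lemma~\ref{lem_resolution}(i), $\vol(\X\setminus\X')\lesssim n^{-d-1}$. For $x\in\X$, let $O_x$ be the intersection of $\X'$ with the ball of radius $1/n$ around $x$. By convexity of $\X$, $\vol(O_x)\asymp n^{-d}$. Since $F$ is Lipschitz and $b\le n+1$, we have $\mu\approx\mu(x)$ on $O_x$. Step 2.(a) of the algorithm with $i=J$ then gives
\begin{equation}\label{eqn_minor}
P_\mu(x,\dd y)\gtrsim n^d\,\dd y\quad\text{on }O_x .
\end{equation}
Average the inequality $(G(x)-\bar G)^2\le2(G(x)-G(y))^2+2(G(y)-\bar G)^2$ over $y\in O_x$, and integrate with respect to $\mu(\dd x)$. The first term contributes $\lesssim\En(G)$, by \eqref{eqn_minor}. By Fubini's theorem, the second contributes $\lesssim$ the left-hand side of \eqref{eqn_bulk}. Hence
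\[
\mathrm{Var}_\mu(G)\lesssim n^{12d\epsilon}\,\En(G).
\]
As $\epsilon$ was arbitrary, the claim about the spectral gap follows.

\emph{Step 5: arbitrary starting points.} For any $\epsilon>0$, the gap is at least $n^{-\epsilon/2}$ for $n$ large, and $P_\mu$ is a positive operator because it is lazy. By \eqref{eqn_minor}, $P_\mu(x,\cdot\,)$ dominates $\gamma$ times the uniform distribution on $O_x$, where $\gamma\gtrsim1$. Since $\mu\gtrsim1$, this distribution has density $\lesssim n^d$ with respect to $\mu$. After $l_0=\lceil n^{\epsilon/2}(\log n)^2\rceil$ further steps, it is within $1/4$ of $\mu$ in total variation. Therefore
\[
\TV\big(P_\mu^{\,l_0+1}(x,\cdot\,),P_\mu^{\,l_0+1}(x',\cdot\,)\big)\le1-\gamma/2\qquad\text{for all }x,x'.
\]
The supremum of this distance is submultiplicative in the number of steps, and $(l_0+1)\lceil2/\gamma\rceil\le n^\epsilon$. This proves the second claim.
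\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_RJ}]
Consider a model in $\K^*$ with balanced weights up to level $j$, and a function with $0\le G\lesssim1$. Apply Theorem~\ref{thm_gap} with $\epsilon=a/5$. From any starting point, the expected product of the values of $G-\mu_j(G)$ at two times $l$ steps apart is $\lesssim2^{-\lfloor l/\lceil n^{a/5}\rceil\rfloor}$ in absolute value. Summing over pairs of times gives, for $n$ large,
\begin{equation}\label{eqn_mse}
\mathbb E\Big(\frac1N\sum_{l=1}^NG(x^{(l)})-\mu_j(G)\Big)^2\le n^{-3a/4}.
\end{equation}
The same bound holds for a path through any point, by treating its two halves separately.

\emph{Pilot runs.} By \eqref{eqn_pilot}, $1/(w_{j+1}Z_{j+1})$ is the ratio of the empirical means of $\pi_{j+1}/\mu_j$ and $\pi_0/\mu_j$. Both functions have $\mu_j$-mean 1, and both are $\lesssim1$ by Lemma~\ref{lem_umbrella}. By \eqref{eqn_mse} and Chebyshev's inequality, $w_{j+1}Z_{j+1}=1+O(n^{-a/4})$, except with probability $2n^{-a/4}$. In particular, the weights remain balanced. By induction, this holds for all $j$ and all $k\in\K^*$, except with probability $2J|\K|n^{-a/4}\le n^{-a/5}$. We work on this event, on which the first claim holds.

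\emph{Model proposals.} For $k'\notin\K^*$, both $Z(k')$ and $\widehat Z(k')$ are averages of likelihood values, so both are at most $\exp(-\inf U_{k'})$. By Assumption~\ref{ass2}(ii) and Lemma~\ref{lem_umbrella}, this is at most $n^{C-\log n}Z(k)$ for all $k\in\K^*$. Each choice of $h$ satisfies $h(z)\le\sqrt z$ for $z\le1$, and $\log h(z)$ is 1-Lipschitz in $\log z$. The normalizing constant in \eqref{eqn_g} is at least $h(1)$. It follows that $\widehat g(k,k')/g(k,k')=1+O(n^{-a/4})$ for neighbours $k,k'\in\K^*$. It also follows that, from $\K^*$, both samplers propose a model outside $\K^*$ with probability $O(n^{-a/4})$.

\emph{Parameter proposals and acceptance.} Fix neighbours $k,k'\in\K^*$ and $x\in\X_k$. As above, $\widetilde Z(\mathbf x)/Z(k)$ and $\widetilde Z(\mathbf y)/Z(k')$ are $1+O(n^{-a/4})$, except with probability $O(n^{-a/4})$. The acceptance probability thus differs from \eqref{eqn_ideal} by $O(n^{-a/4})$ in mean absolute value.

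Given $\mathbf y$, the probability that $y$ belongs to a set $E$ is the ratio of the empirical means of $\mathbf 1_E\,\pi_J/\mu_J$ and $\pi_J/\mu_J$. By \eqref{eqn_mse}, its expectation is $\pi(E\mid k',\Dn)+O(n^{-a/4})$, uniformly in $E$. Together, these estimates bound the total variation distance between the two kernels by $O(n^{-a/4})\le n^{-a/5}$.

\emph{Spectral gaps.} If $\K^*=\K$, the operator $P_n-P_{\text{ideal}}$ has norm at most $2n^{-a/5}$ on $L^\infty$. It is self-adjoint, so the same bound holds on $L^1$, and on $L^2$ by interpolation. The last claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_lower}]
(a) Let $p=d/4$, $\tau=n^{-1/2}\log n$ and $s=n^{-1/8}$. With probability tending to 1, all entries of the sample mean are at most $\tau/2$ in absolute value. On this event, $Z(2)/Z(1)\to2^{-d/2}$, which gives the claim about the ideal RJ. Also, the posterior density of $u$ is bounded, and the tube $T:=\{(u,v)\in\X_2:\max_i|v_i-u_i^2|\le\tau\}$ misses a posterior mass smaller than any power of $1/n$.

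Let $Q$ be the normal proposal and $E$ any set. In stationarity, a switch from Model 1 into $E$ has probability at most $Q(E)$, and a switch into $E^c$ has probability at most $\pi(E^c\mid2,\Dn)$. Switches in the two directions are equally likely. It thus suffices to find a set $E$ for which both quantities are $\lesssim n^{-p/8}$.

Select coordinates of $u$ one at a time, as long as one has conditional standard deviation above $s$ under $Q$ given those already selected. Suppose first that the selection stops before $p$ coordinates are chosen. Then at least $p$ other coordinates lie within $s\log n$ of affine functions of the selected ones, outside a set $E$ whose $Q$-probability is smaller than any power of $1/n$. For this set, $\pi(E^c\mid2,\Dn)\lesssim s^p=n^{-p/8}$.

Otherwise, let $I$ index the first $p$ selected coordinates. Under $Q$, the density of $u_I$ is at most $s^{-p}$, and $v_I=\Gamma u_I+\zeta$ for a matrix $\Gamma$ and a vector $\zeta$ independent of $u_I$. Given $\zeta$, consider the quadratic map $u_I\mapsto u_I^2-\Gamma u_I-\zeta$ on $[-1,1]^p$. Its Jacobian is affine in each variable, and the coefficient of the product of all the variables is $2^p$. Integrating one variable at a time shows that the absolute Jacobian is below $\tau^{p/2}$ on a set of volume $\lesssim\tau^{p/2}$. Outside that set, the area formula and B\'ezout's theorem bound the volume of the preimage of $[-\tau,\tau]^p$ by $2^p(2\tau)^p/\tau^{p/2}$. Hence $Q(T)\lesssim s^{-p}\tau^{p/2}\lesssim n^{-p/8}$, and we take $E=T$.

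(b) Here \eqref{eqn_sandwich} holds with $F=(v-u^2)^2+u^{16}$ and $M$ bounded in probability. Since $\int\ee^{-sF}\asymp s^{-9/16}$ for $s\ge1$, the proof of Lemma~\ref{lem_umbrella} gives $\mu_J\approx(F+1/n)^{-9/16}$, with a power of $\log n$ that does not depend on $M$. Let $\rho=n^{-1/16}$, $\tau=n^{-1/4}$ and $G(u,v)=\max(0,1-|u|/\rho)$. The sets $\{|u|\le\rho/2\}$ and $\{|u|\ge\rho\}$ both have mass $\gtrsim1$, so $\mathrm{Var}_{\mu_J}(G)\gtrsim1$.

A move that changes $G$ has an endpoint in $\{|u|\le\rho\}$. By reversibility, it suffices to count the moves that end there. Those ending where $|v-u^2|>\tau$ contribute to the Dirichlet form at most
\[
\mu_J\big(|u|\le\rho,\ |v-u^2|>\tau\big)\lesssim\rho\,\tau^{-1/8}=n^{-1/32}.
\]
For the other moves, let $s$ be the standard deviation of $u$ under the proposal from a given point. The mean squared change in $G$ is at most $s^2/\rho^2$. Regressing $v$ on $u$ as in (a) shows that the proposal satisfies $|v-u^2|\le\tau$ with probability at most $C\sqrt\tau/s$. The smaller of these two bounds is at most $C(\sqrt\tau/\rho)^{2/3}=Cn^{-1/24}$. The Dirichlet form of $G$ is therefore $\lesssim n^{-1/32}$.
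\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_iid}]
We use two facts from \citet[Sections II.B and II.D]{gunning1965}. The ring of holomorphic germs at a point is Noetherian. Moreover, given finitely many holomorphic functions near the point, there are an arbitrarily small closed polydisc around it and a constant $C$ with the following property: any $f$ holomorphic on the polydisc, whose germ lies in the ideal that they generate, is a combination of them with coefficients bounded by $C\sup|f|$ there.

Let $k\in\K^*$, with $p^*=p_k(\,\cdot\mid x^*)$, and set $e_i(x):=p_k(Y_i\mid x)/p^*(Y_i)-1$. Let $\|\cdot\|$ be the supremum norm on a fixed compact neighbourhood of $\X_k$ in $\Omega_k$. Apply the two facts, at each point of $\X_k$, to the ideal generated by all the $e_i$. By compactness, there are $m$ and $C_0$, which depend on the data sequence but not on $n$, such that
\begin{equation}\label{eqn_division}
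|f(x)|\le C_0\|f\|\,\bar e(x)\quad\text{on }\X_k,\qquad\bar e:=\max_{i\le m}|e_i|,
\end{equation}
for every finite linear combination $f$ of the $e_i$. With $f_i^*=p^*(Y_i)$ and $p_i=2$, we have $F\asymp\bar e^2$. This function vanishes at $x^*$, and almost surely not everywhere, because the densities of the model are not all equal. Now write
\[
U_k(x)-U_k(x^*)=-\sum_{i=1}^ne_i(x)+\sum_{i=1}^n\ell(e_i(x)),\qquad\ell(z):=z-\log(1+z)\ge0 .
\]

The $e_i$ have mean zero on $\X_k$, hence on $\Omega_k$ by analytic continuation. The squared $L^2(\Omega_k)$ norm of their sum therefore has mean $O(n)$. By the mean value property, $\|\sum_{i\le n}e_i\|=O_P(\sqrt n)$. By \eqref{eqn_division}, the first sum is $O_P(\sqrt n)\,\bar e(x)$, uniformly in $x$.

Since $\ell(z)\le z^2/(1+z)$, \eqref{eqn_division} bounds the second sum by $C\bar e(x)^2\sum_{i\le n}H_k(Y_i)^3$, which is almost surely $O(n)\,\bar e(x)^2$. For a lower bound, note that almost surely each $e_i$ lies in the support of the law of $e_1$ for the norm $\|\cdot\|$. By the law of large numbers, for each $i\le m$ and $n$ large, at least $cn$ indices $l\le n$ satisfy $\|e_l-e_i\|\le1/(2C_0)$. Given $x$, choose the $i$ that attains $\bar e(x)$. For the corresponding $l$, the values $e_l(x)$ are bounded, and \eqref{eqn_division} gives $|e_l(x)|\ge\bar e(x)/2$. The second sum is thus at least $cn\bar e(x)^2$.

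Combining these bounds, we obtain
\[
cnF(x)-O_P(1)\le U_k(x)-U_k(x^*)\le CnF(x)+O_P(1),
\]
uniformly in $x$. In particular, $U_k(x^*)-\inf U_k=O_P(1)$, and \eqref{eqn_sandwich} follows.

Finally, let $k'\notin\K^*$. The log ratios $\log(p^*/p_{k'}(\,\cdot\mid x))$ are continuous in $x$ and bounded in absolute value by $\log H_{k'}$. Their means have a positive minimum over the compact set $\X_{k'}$. By the uniform law of large numbers, almost surely $\inf U_{k'}\ge U_k(x^*)+cn\ge\inf U_k+cn$ for $n$ large. This gives Assumption~\ref{ass2}(ii).
\end{proof}

\end{document}
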